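# Min–max duality and zero duality gaps for coercive cone-convex programs: a characterization of Banach spaces without $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the linear perturbations of a cone-convex program on a Banach space $X$, and assume that strong duality holds for those that have an optimal solution. We show that, if $X$ contains no copy of $c_0$, then no coercive perturbation has a duality gap, whether or not it has a solution. In every space containing $c_0$ this fails for a single convex inequality with a bounded solution set. Coercivity cannot be dropped, and dual attainment cannot be added in any nonreflexive space. The proof rests on a covering theorem for the range of a convex subdifferential. As applications, we treat conic linear programs with bounded feasible sets and the subdifferential sum formula.

**Keywords** Stable Farkas lemma · Min–max duality · Zero duality gap · Support functionals · Copies of $c_0$

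**Mathematics Subject Classification** 90C46 · 90C25 · 46B20

## 1 Introduction

Lagrange multipliers are usually obtained at a minimizer. Farkas' lemma asks for more: a multiplier for every valid inequality, even one that is tight at no feasible point. Let $f$ be a proper lower semicontinuous convex function on a Banach space $X$, let $g$ be a continuous map that is convex with respect to a closed convex cone $S$, and suppose that $C:=g^{-1}(-S)$ meets $\operatorname{dom}f$. Jeyakumar and Lee [11] proved that the *stable Farkas lemma*,

$$[-g(x)\in S\Rightarrow f(x)\ge u(x)+\alpha]\iff(\exists\lambda\in S^+)\ \ f+\lambda\circ g\ge u+\alpha, \tag{1}$$

holds for all $u\in X^*$ and $\alpha\in\mathbb R$ if and only if $\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$ is $w^*$-closed. They also characterized min–max duality by a pointwise condition, which we write as

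$$\partial(f+\delta_C)(x)=\partial f(x)+Ng(x)_0\qquad\forall x\in\operatorname{dom}f\cap C. \tag{M}$$

Here $Ng(x)_0$ is the union of the sets $\partial(\lambda\circ g)(x)$ over all $\lambda\in S^+$ with $\lambda(g(x))=0$. When $f$ is continuous at a point of $\operatorname{dom}f\cap C$, this is condition (ii) of [11, Theorem 4.2].

That theorem assumes that every $f-u$ attains its infimum over $C$. For $f=0$ the assumption forces $C$ to be weakly compact, by James' theorem, and so it excludes even the set of probability densities in $L^1[0,1]$. It is therefore natural to ask: *what does* (M) *say about the perturbations that have no minimizer?*

We answer this question for the perturbations $u$ such that $f-u$ is coercive on $C$. When $C$ is bounded, every $u$ is of this kind. We prove that (M) always implies

$$\inf_{x\in C}\{f(x)-u(x)\}=\sup_{\lambda\in S^+}\inf_{x\in X}\{f(x)+\lambda(g(x))-u(x)\} \tag{2}$$

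for all such $u$ **if and only if $X$ contains no copy of $c_0$**. Thus the implication holds in $L^1$ and in the trace class, and fails in $C[0,1]$ and $L^\infty[0,1]$.

Conditions of type (M) are known to characterize strong duality for the problems that have a solution; see [2,7,12] for this and for comparisons with closedness conditions. Stable zero duality gaps are characterized by global dual conditions in [10], and recent closedness criteria can be found in [4]. We know of no earlier result that derives (2) from (M) for coercive problems without minimizers.

The closest precedent for our main tool, Theorem 3.1, is a theorem of Fonf [8] (see also [13, Theorem 5.2]). It states that, in a space without $c_0$, a James boundary of the unit ball is never an increasing countable union of non-norming sets. Related density results appear in [9]. Fonf's theorem needs only one supporting functional at each point of the sphere. Ours uses all subgradients, but it applies to convex functions whose domains have empty interior, as feasible sets in $L^1$ typically do. It is also local, and the covering sets need not be symmetric. The device of enlarging a parallelepiped until the absence of $c_0$ stops the process is borrowed from this line of work; see [8,14].

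Section 2 collects notation and known facts, and Sect. 3 proves the covering theorem. Section 4 contains the duality theorems and examples showing their sharpness. Section 5 gives the applications.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $B(u,r)$ denotes a closed ball. Topological terms refer to the norm unless marked $w^*$. A *copy of $c_0$* is a closed subspace isomorphic to $c_0$. We write $\delta_D$ and $\sigma_D$ for the indicator and support functions of a set $D$.

Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with conjugate $h^*$. The range $R(\partial h)$ of its subdifferential consists of those $u$ for which $h-u$ attains its infimum. Put $U(h):=\operatorname{int}\operatorname{dom}h^*$. We use the sum rule for subdifferentials when one summand is finite and continuous, together with the following facts.

**(F1)** The function $h^*$ is continuous on $U(h)$. Moreover, $u\in U(h)$ if and only if $h-u\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\mathbb R$ (see [16]).

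**(F2)** If $h$ is bounded below and $\varepsilon>0$, there are $y\in X$ and $v\in\partial h(y)$ with $h(y)\le\inf h+\varepsilon$ and $\|v\|\le\varepsilon$. Applied to $h-u$, this shows that $R(\partial h)$ is always dense in $\operatorname{dom}h^*$ (see [3,6]).

**(F3)** If $X$ contains no copy of $c_0$ and the sums $\sum_{j\in I}z_j$, over finite sets $I\subset\mathbb N$, form a bounded set, then $\|z_j\|\to0$ (Bessaga and Pełczyński [1]).

Let $Y$ be a normed space and $S\subset Y$ a closed convex cone with dual cone $S^+$. We call $(f,g)$ *admissible* if $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $g:X\to Y$ is continuous and $S$-convex, and $C:=g^{-1}(-S)$ meets $\operatorname{dom}f$. For such a pair, put

$$h:=f+\delta_C,\qquad \eta(u):=\inf_{\lambda\in S^+}(f+\lambda\circ g)^*(u).$$

The two sides of (2) are $p(u):=-h^*(u)$ and $d(u):=-\eta(u)$. The function $\eta$ is convex, being the marginal of a jointly convex function, and weak duality gives $\eta\ge h^*>-\infty$.

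We call $u$ *solvable* if $u\in R(\partial h)$, and *coercive* if $u\in U(h)$. If $\operatorname{dom}f\cap C$ is bounded, every $u$ is coercive. *Strong duality holds at $u$* if (2) holds and the supremum is attained.

The next lemma is the argument of [11, Theorem 4.2]; see also [2].

**Lemma 2.1** *An admissible pair satisfies* (M) *if and only if strong duality holds at every solvable $u$.*

*Proof* The inclusion $\supset$ in (M) always holds. Let $u\in\partial h(x)$. If $u\in\partial f(x)+\partial(\lambda\circ g)(x)$ with $\lambda\in S^+$ and $\lambda(g(x))=0$, then $x$ minimizes $f+\lambda\circ g-u$, with value $p(u)$.

Conversely, suppose that $\lambda\in S^+$ and $\inf(f+\lambda\circ g-u)=f(x)-u(x)$. Evaluating at $x$ gives $\lambda(g(x))\ge0$, hence $\lambda(g(x))=0$. So $x$ minimizes $f+\lambda\circ g-u$, and the sum rule gives $u\in\partial f(x)+Ng(x)_0$. □

## 3 A covering theorem for subdifferentials

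By Lemma 2.1 and (F2), condition (M) gives $\eta=h^*$ on a dense subset of $U(h)$. The difficulty is that $\eta$ could still be infinite on another dense subset. A direct category argument is not available, since $R(\partial h)$ may be meagre, as it is when $h$ is the indicator function of the unit ball of $L^1[0,1]$. The following theorem takes its place.

**Theorem 3.1** (Covering Theorem) *Suppose that $X$ contains no copy of $c_0$. Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, let $W\subset U(h)$ be open, and let $D_1\subset D_2\subset\cdots$ be $w^*$-compact convex subsets of $X^*$. Then*

$$W\cap R(\partial h)\subset\bigcup_nD_n\quad\Longrightarrow\quad W\subset\bigcup_n\operatorname{int}D_n .$$

*Proof* Assume the inclusion on the left, and suppose that some $w\in W$ is interior to no $D_n$. Replacing $h,W,D_n$ by $h-w,W-w,D_n-w$, we may take $w=0$. Put

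$$G:=\{(x,u)\mid u\in\partial h(x)\cap W\}.$$

By (F2), $G\neq\emptyset$ and the closure of $\bigcup_nD_n$ contains $W$. After discarding finitely many terms we may assume that $D_1\ne\emptyset$. We shall construct $(x,u)\in G$ with $u\notin\bigcup_nD_n$.

*Step 1: an index for finite subsets of $G$.* Call a bounded sequence $(z_k)$ in $X$ *negligible* if

$$\limsup_{k\to\infty}\sigma_{D_n}(z_k)\le0\qquad\text{for every }n.$$

There is a negligible sequence of unit vectors. Indeed, choose $u_k\notin D_k$ with $\|u_k\|\le1/k$. Separation in the $w^*$-topology gives a unit vector $z_k\in X$ with $\sigma_{D_k}(z_k)<u_k(z_k)\le1/k$.

Every negligible sequence is weakly null. The inequality $\limsup_ku(z_k)\le0$ holds for $u\in\bigcup_nD_n$. By boundedness of $(z_k)$ it holds on the closure of this union, which is a neighbourhood of $0$. Hence it holds for all $u\in X^*$.

For $a=(x,u)\in G$, define

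$$b_a(y):=h(x+y)-h(x)-u(y).$$

This function is nonnegative, lower semicontinuous and convex, and $b_a(0)=0$. Say that $(z_k)$ is *free at $a$* if there are $y_k$ with $\|y_k-z_k\|\to0$ and $b_a(y_k)\to0$. Negligibility and freeness are both preserved on passing to a subsequence and on multiplying the terms by scalars $t_k\in[0,1]$.

For a finite set $A\subset G$, let

$$\rho(A):=\sup\Big\{\limsup_k\|z_k\|\ \Big|\ (z_k)\text{ is negligible and free at every }a\in A\Big\}.$$

By (F1) each $b_a$ has bounded sublevel sets, so $\rho(A)<\infty$ when $A\ne\emptyset$. Positive multiples of the unit sequence above show that

$$\rho(\emptyset)=\infty. \tag{3}$$

*Step 2: the inductive step.* Let $A\subset G$ be finite with $\rho(A)<R<\infty$. Let $N\in\mathbb N$ and $R'>0$, and let $r>0$ satisfy $B(u,2r)\subset W$ for all $(x,u)\in A$. We claim that there is a finite set $A'\subset G$ such that

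(a) $u'\notin D_N$ for every $(x',u')\in A'$;

(b) for every $(x',u')\in A'$ there is $(x,u)\in A$ with $\|x'-x\|\le2R$ and $\|u'-u\|\le2r$;

(c) $\rho(A')<R'$.

For $a\in A$, put

$$\varphi_a(z):=\inf_{y\in X}\{b_a(y)+r\|z-y\|\}.$$

This function is nonnegative, convex and $r$-Lipschitz, and $\varphi_a(0)=0$. If $\varphi_a(z_k)\to0$, then $(z_k)$ is free at $a$. The sets

$$\Omega_m:=\Big\{z\ \Big|\ \sigma_{D_m}(z)<\tfrac1{8m},\ \ |u(z)|<\tfrac1{8m}\ \text{ and }\ \varphi_a(z)<\tfrac1m\ \ \forall a=(x,u)\in A\Big\}$$

are convex and contain $0$. For all large $m$ we have $\Omega_m\subset B(0,R)$. Otherwise, by convexity, there would be $m_k\to\infty$ and $z_k\in\Omega_{m_k}$ with $\|z_k\|=R$. This sequence would be negligible and free at every $a\in A$, contrary to $\rho(A)<R$.

Fix such an $m\ge N$ with $\delta:=1/m\le rR$, and write $\Omega:=\Omega_m$. Choose $0<\theta<\min\{R',\delta/(4r)\}$. There is a finite set $F\subset\Omega$ such that

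$$F+\zeta\subset\Omega\ \Longrightarrow\ \|\zeta\|\le\theta. \tag{4}$$

If not, start from $F_0=\{0\}$, choose successively $\zeta_j$ with $\|\zeta_j\|>\theta$ and $F_{j-1}+\zeta_j\subset\Omega$, and put $F_j:=F_{j-1}\cup(F_{j-1}+\zeta_j)$. Then all sums $\sum_{j\in I}\zeta_j$ with $I$ finite lie in the bounded set $\Omega$, which contradicts (F3).

Call $(a,z)\in A\times F$ *tight* if $\varphi_a(z)\ge\delta/2$. Fix a tight pair, with $a=(x,u)$. Apply (F2) to $b_a+r\|z-\cdot\|$ with $0<\varepsilon<\min\{r/4,\delta-\varphi_a(z)\}$. Together with the sum rule, this gives $y\in X$ and $v=v_1+v_2\in\partial b_a(y)$ such that

$$b_a(y)+r\|z-y\|<\delta \tag{5}$$

and

$$\|v_1\|\le r,\qquad v_1(z-y)=r\|z-y\|,\qquad\|v_2\|\le r/4.$$

Then $a':=(x+y,u+v)$ belongs to $G$. Let $A'$ consist of these points $a'$, one for each tight pair.

Property (b) holds because $\|v\|\le2r$ and $\|y\|\le\|z\|+\delta/r\le2R$.

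For (a), note that $v\in\partial b_a(y)$ and $b_a(0)=0$ give $v(y)\ge b_a(y)$. Hence

$$v(z)=v(y)+v(z-y)\ge b_a(y)+\tfrac34r\|z-y\|\ge\tfrac34\varphi_a(z)\ge\tfrac38\delta .$$

Since $z\in\Omega$, it follows that $(u+v)(z)>\delta/4>\sigma_{D_m}(z)$. So $u+v$ lies outside $D_m$, and therefore outside $D_N$.

For (c), we show that $\rho(A')\le\theta$. Suppose not. After passing to a subsequence and scaling down, we obtain a negligible sequence $(z_k)$, free at every point of $A'$, with $\theta<\|z_k\|\le2\theta$. We verify that $F+z_k\subset\Omega$ for large $k$.

Let $z\in F$ and $a=(x,u)\in A$. Since $(z_k)$ is negligible and weakly null,

$$\limsup_k\sigma_{D_m}(z+z_k)\le\sigma_{D_m}(z)<\delta/8,\qquad|u(z+z_k)|\to|u(z)|<\delta/8 .$$

If $(a,z)$ is not tight, then $\varphi_a(z+z_k)<\delta/2+2r\theta<\delta$.

If $(a,z)$ is tight, take the corresponding $y$, $v$ and $a'$, and choose $y_k$ with $\|y_k-z_k\|\to0$ and $b_{a'}(y_k)\to0$. Then $v(y_k)\to0$, and the definitions give

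$$b_a(y+y_k)=b_a(y)+b_{a'}(y_k)+v(y_k).$$

Consequently, by (5),

$$\varphi_a(z+z_k)\le b_a(y+y_k)+r\|z-y\|+r\|z_k-y_k\|\ \longrightarrow\ b_a(y)+r\|z-y\|<\delta .$$

As $A\times F$ is finite, $F+z_k\subset\Omega$ for large $k$. This contradicts (4) and proves the claim.

*Step 3: passage to the limit.* Let $A_0$ consist of one point of $G$, and fix a finite $R_0>\rho(A_0)$. Put $V_0:=W$, and for $n\ge1$ put $R_n:=2^{-n}$ and $V_n:=W\setminus D_n$. The sets $V_n$ are open.

Suppose that $A_n\subset G$ is finite, $\rho(A_n)<R_n$, and $u\in V_n$ for all $(x,u)\in A_n$. Choose $r_n>0$, with $r_n\le r_{n-1}/2$ if $n\ge1$, such that $B(u,4r_n)\subset V_n$ for all $(x,u)\in A_n$. Step 2, with $R=R_n$, $R'=R_{n+1}$, $N=n+1$ and $r=r_n$, yields a set $A_{n+1}$ with the same three properties at level $n+1$.

By (3), every $A_n$ is nonempty. Hence (b) and König's lemma give points $(x_n,u_n)\in A_n$ with

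$$\|x_{n+1}-x_n\|\le2R_n,\qquad\|u_{n+1}-u_n\|\le2r_n .$$

They converge in norm to some $(x,u)$, and $u\in\partial h(x)$ because $\partial h$ has a norm-closed graph. For each $n$ we have $\|u-u_n\|\le4r_n$, so $u\in V_n$. Thus $u$ belongs to $W\cap R(\partial h)$ but to no $D_n$, a contradiction. □

**Corollary 3.1** *Let $X$, $h$, $W$ and $(D_n)$ be as in Theorem 3.1. Let $\eta:X^*\to\mathbb R\cup\{+\infty\}$ be convex and bounded above on each $D_n$, with $\operatorname{dom}\eta=\bigcup_nD_n$.*

(i) *If $\eta$ is finite on $W\cap R(\partial h)$, then $\eta$ is finite and continuous on $W$.*

(ii) *If $\eta=h^*$ on $W\cap R(\partial h)$, then $\eta=h^*$ on $W$.*

*Proof* In both cases Theorem 3.1 shows that $\eta$ is bounded above near each point of $W$. Being convex, it is continuous there. In case (ii), by (F1) and (F2), $\eta$ and $h^*$ are continuous functions on $W$ that agree on a dense subset. □

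## 4 Stable zero duality gaps

We now apply the covering theorem to Lagrangian duality. In a space without $c_0$, gaps at coercive perturbations can be ruled out by examining only the solvable ones.

**Theorem 4.1** (Stable Zero Duality Gap) *Suppose that $X$ contains no copy of $c_0$. Let $(f,g)$ be admissible and let $W$ be an open set of coercive perturbations. Then the following statements are equivalent:*

(i) *$p(u)=d(u)$ for each solvable $u\in W$.*

(ii) *$p(u)=d(u)$ for each $u\in W$.*

(iii) *For each $u\in W$ and each $\alpha\in\mathbb R$,*

$$[-g(x)\in S\Rightarrow f(x)\ge u(x)+\alpha]\iff(\forall\varepsilon>0)(\exists\lambda\in S^+)\ \ f+\lambda\circ g\ge u+\alpha-\varepsilon .$$

*All three hold under* (M). *If one assumes only that $d(u)>-\infty$ for each solvable $u\in W$, then $d$ is finite and continuous on $W$.*

*Proof* Let $D_n$ be the projection onto $X^*$ of the set

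$$\{(u,\lambda)\in X^*\times S^+\mid\|u\|\le n,\ \|\lambda\|\le n,\ u(x)-\lambda(g(x))\le f(x)+n\ \ \forall x\in\operatorname{dom}f\}.$$

This set is convex, and it is compact in the product of the $w^*$-topologies. So the $D_n$ form an increasing sequence of $w^*$-compact convex sets. Their union is $\operatorname{dom}\eta$, and $\eta\le n$ on $D_n$. Corollary 3.1 now gives (i) ⇒ (ii) and the last assertion.

The implication (ii) ⇒ (i) is trivial. The two sides of the equivalence in (iii) state that $p(u)\ge\alpha$ and that $d(u)\ge\alpha$, so (ii) ⇔ (iii). Finally, (M) implies (i) by Lemma 2.1. □

*Remark 4.1* Suppose that $X$ contains no copy of $c_0$, that (M) holds, and that $\operatorname{dom}f\cap C$ is bounded. Since $\operatorname{epi}(f+\lambda\circ g)^*=\operatorname{epi}f^*+\operatorname{epi}(\lambda\circ g)^*$, Theorem 4.1 gives

$$\{(u,t)\mid t>h^*(u)\}\ \subset\ \operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*\ \subset\ \operatorname{epi}h^* .$$

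Thus the middle set differs from its $w^*$-closure at most on the graph of $h^*$. This is a partial converse to [11, Proposition 4.1].

All our counterexamples come from one construction.

**Lemma 4.1** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $X$ with $C:=\bigcap_jC_j\ne\emptyset$. Suppose that each point of $C$ has a neighbourhood $V$ such that $V\cap C_j=V\cap C$ for some $j$. Put $S=\mathbb R_+$ and*

$$g(x):=\sup_{j\ge1}4^{-j}\operatorname{dist}(x,C_j).$$

*Then $g$ is Lipschitz and convex, $g^{-1}(-S)=C$, the pair $(0,g)$ satisfies* (M), *and*

$$g(x)\le4^{-j}\operatorname{dist}(x,C)\qquad\forall x\in C_j. \tag{6}$$

*Proof* Only (M) is not immediate from the definition. Let $u$ attain its maximum over $C$ at $x$. For some $j$, the point $x$ is a local maximizer of $u$ over $C_j$, and hence a global one. Therefore

$$u(y)\le u(x)+\|u\|\operatorname{dist}(y,C_j)\le u(x)+4^j\|u\|\,g(y)\qquad\forall y\in X.$$

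So strong duality holds at $u$, and Lemma 2.1 applies. □

**Theorem 4.2** *For a Banach space $X$, the following statements are equivalent:*

(i) *$X$ contains no copy of $c_0$.*

(ii) *For every admissible pair satisfying* (M), *equality* (2) *holds at each coercive $u$.*

(iii) *Let $f=0$, $S=\mathbb R_+$, and let $g:X\to\mathbb R$ be Lipschitz and convex with $C$ nonempty and bounded. If* (M) *holds, then* (2) *holds at each $u\in X^*$.*

*If $X$ contains a copy of $c_0$, every value in $(0,+\infty]$ occurs as the gap $p(u)-d(u)$ for some $u$ and some $g$ satisfying the hypotheses of* (iii), *including* (M).

*Proof* [(i) ⇒ (ii)] This is Theorem 4.1 with $W=U(h)$.

[(ii) ⇒ (iii)] Every $u$ is coercive when $C$ is bounded.

[(iii) ⇒ (i)] It suffices to prove the last assertion. Let $E\subset X$ be a closed subspace with a basis $(e_i)$ equivalent to the unit vector basis of $c_0$. Extend the coordinate functionals to a bounded sequence $(e_i^*)$ in $X^*$, and put $u_0:=\sum_{i\ge1}2^{-i}e_i^*$. For $\tau\in(1,+\infty]$, let

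$$C_j:=\{x\in E\mid u_0(x)\le\tau,\ \ |e_i^*(x)|\le1\text{ for }i\le j\}.$$

Then $C=\{x\in E\mid\sup_i|e_i^*(x)|\le1\}$ is bounded and $\sigma_C(u_0)=1$.

Given $x\in C$, choose $j$ with $|e_i^*(x)|\le1/2$ for all $i>j$. Since $(e_i^*)$ is bounded, $C_j$ and $C$ coincide near $x$. Hence the function $g$ of Lemma 4.1 satisfies the hypotheses of (iii), including (M).

Let $t\in(0,\tau]$ be finite and put $x_j:=t2^{j+1}e_{j+1}\in C_j$. Then $u_0(x_j)=t$, while $g(x_j)\le4^{-j}\|x_j\|\to0$ by (6). So $(\lambda g)^*(u_0)\ge t$ for all $\lambda\ge0$, and therefore $\eta(u_0)\ge\tau$. If $\tau$ is finite, then

$$u_0\le\tau+\|u_0\|\operatorname{dist}(\cdot,C_1)\le\tau+4\|u_0\|\,g .$$

Thus $\eta(u_0)=\tau$ in all cases, and $p(u_0)-d(u_0)=\tau-1$. □

In a reflexive space every coercive perturbation is solvable, so (M) gives strong duality at each of them. The next example shows that in no other space can the supremum in (2) be replaced by a maximum.

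*Example 4.1* Let $X$ be nonreflexive and write $X=Z\oplus\mathbb R$. By Šmulian's theorem [5, Theorem V.6.2], the unit ball of the nonreflexive space $Z$ contains nonempty closed convex sets $Q_1\supset Q_2\supset\cdots$ with empty intersection. Put

$$C_j:=\Big\{(z,t)\ \Big|\ \|z\|\le1,\ \ \frac{\operatorname{dist}(z,Q_k)}k-\frac1{k^2}\le t\le2\ \text{ for }k\le j\Big\}.$$

These sets are bounded. For each $z$, the sequence $\operatorname{dist}(z,Q_k)$ is nondecreasing and eventually positive, so $t>0$ on $C$. Moreover, $C_j$ and $C$ coincide on $\{t>2/j\}$. Choose $z_j\in Q_j$. Then $(z_j,2/j)\in C$, so Lemma 4.1 applies, and $u_0(z,t):=-t$ satisfies $\sigma_C(u_0)=0$.

The point $x_j:=(z_j,-1/j^2)$ lies in $C_j$. For each $\lambda\ge0$, (6) gives

$$u_0(x_j)-\lambda g(x_j)\ge j^{-2}-\lambda4^{-j}\operatorname{diam}C_1>0$$

for large $j$. So (M) holds and $C$ is bounded, but (1) fails for $u=u_0$ and $\alpha=0$. □

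*Example 4.2* Coercivity cannot be omitted, even in $\mathbb R^2$. Put

$$C_j:=\{(s,t)\mid s\ge0,\ \ t\ge2/k-s/k^2\text{ for }k\le j\}.$$

The set $C$ contains $(s,1/s)$ for all $s>0$. Also $t>0$ on $C$, and $C_j$ coincides with $C$ on $\{t>2/j\}$. So Lemma 4.1 applies, and $u_0(s,t):=-t$ satisfies $\sigma_C(u_0)=0$. The points $x_j:=(3j^2,-1)\in C_j$ lie within distance $3$ of $C$, so $g(x_j)\to0$ by (6). Hence $\eta(u_0)\ge1$, although (M) holds. □

## 5 Cone programming and Fenchel duality

Let $K\subset X$ be a closed convex cone, let $A:X\to Y$ be continuous and linear, and let $b\in Y$. For $c\in X^*$, consider the dual pair

$$\text{(CP}_c)\quad\inf\{c(x)\mid x\in K,\ b-Ax\in S\},$$

$$\text{(CD}_c)\quad\sup\{-\lambda(b)\mid\lambda\in S^+,\ c+A^*\lambda\in K^+\}.$$

**Theorem 5.1** *Suppose that $X$ contains no copy of $c_0$ and that the primal feasible set is nonempty and bounded. Then the following statements are equivalent:*

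(i) *The two optimal values agree for each $c$ such that* $\text{(CP}_c)$ *has an optimal solution.*

(ii) *The two optimal values agree for each $c\in X^*$.*

*Moreover, if* $\text{(CD}_c)$ *is feasible whenever* $\text{(CP}_c)$ *has an optimal solution, then $K^+-A^*(S^+)=X^*$.*

*Proof* Apply Theorem 4.1 with $f=\delta_K$, $g(x)=Ax-b$, $u=-c$ and $W=X^*$. □

*Remark 5.1* The space $L^1(\mu)$ and the space of self-adjoint trace-class operators on a Hilbert space are weakly sequentially complete (see [5,15]), so they contain no copy of $c_0$. Theorem 5.1 therefore covers linear programs over densities and semidefinite programs over density operators. It needs neither a strictly feasible point nor weak compactness of the feasible set.

The same method determines when the subdifferential sum formula implies the formula for the conjugate of a sum at coercive points. Here $\Box$ denotes infimal convolution.

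**Theorem 5.2** *For a Banach space $X$, the following statements are equivalent:*

(i) *$X$ contains no copy of $c_0$.*

(ii) *Whenever $f_1,f_2$ are proper lower semicontinuous convex functions on $X$ with $\operatorname{dom}f_1\cap\operatorname{dom}f_2\ne\emptyset$ and $\partial(f_1+f_2)=\partial f_1+\partial f_2$ everywhere,*

$$(f_1+f_2)^*=f_1^*\,\Box\,f_2^*\qquad\text{on }\operatorname{int}\operatorname{dom}(f_1+f_2)^* .$$

*Proof* [(i) ⇒ (ii)] Put $h:=f_1+f_2$ and $\eta:=f_1^*\Box f_2^*$. Then $\eta$ is convex and $\eta\ge h^*$. If $u\in\partial h(x)$, write $u=u_1+u_2$ with $u_i\in\partial f_i(x)$. This gives

$$\eta(u)\le f_1^*(u_1)+f_2^*(u_2)=u(x)-h(x)=h^*(u).$$

Now apply Corollary 3.1 with $W=U(h)$ and

$$D_n:=\{u_1+u_2\mid\|u_i\|\le n,\ f_i^*(u_i)\le n,\ i=1,2\}.$$

[(ii) ⇒ (i)] Suppose that $X$ contains a copy of $c_0$. In the notation of the proof of Theorem 4.2, the hyperplane $Z:=\ker e_1^*$ also contains one. Write $X=Z\oplus\mathbb R$ and carry out the construction of that proof on $Z$, obtaining $g\ge0$, $C$ and $u_0$. Let $f_1:=\delta_{\operatorname{epi}g}$ and $f_2:=\delta_{Z\times\{0\}}$. Then $f_1+f_2=\delta_{C\times\{0\}}$, and

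$$(f_1+f_2)^*(u,s)=\sigma_C(u),\qquad(f_1^*\Box f_2^*)(u,s)=\inf_{\lambda\ge0}(\lambda g)^*(u).$$

The first function is finite everywhere, and the two differ at $(u_0,0)$.

It remains to check the sum formula. Let $(u,s)\in\partial(f_1+f_2)(z,0)$, so that $z$ maximizes $u$ over $C$. By (M) there is $\lambda\ge0$ with $u(y)-\lambda g(y)\le u(z)$ for all $y\in Z$. Hence $(u,-\lambda)\in\partial f_1(z,0)$, while $(0,s+\lambda)\in\partial f_2(z,0)$. So the sum formula holds, and (ii) fails. □
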